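\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ass}[Thm]{Assumption}
\theoremstyle{remark}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pre}{\mathcal{P}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{The value of a jump sensor in irreversible investment\\ with L\'evy rewards: a sharp iterated logarithm law}
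\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller who is warned of a jump can invest before the price moves. We determine how much this can be worth when the warnings are modelled by a Meyer-$\sigma$-field and each jump, whatever its size, is reported with probability at most $q$. Rewards are concave increasing functions of the pre-jump value of a L\'evy process with integrable positive part. Inventory risk is convex and accrues continuously, and both are discounted at a constant rate. We prove that the sensor multiplies the optimal value by at most $1+q\log_2\log(1/q)+O(q)$ as $q\downarrow0$, uniformly over all such models. A single L\'evy process, with linear reward and quadratic risk, attains this factor up to $O(q)$. In particular, the marginal value of reliability can be infinite. For quadratic risk and general integrable rewards adapted to the L\'evy noise, the factor is at most $(1+\sqrt q)^2$, and the order $\sqrt q$ cannot be improved.
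\end{abstract}

\section{Introduction}

When a controlled system is hit by shocks, an instant of advance notice can change the optimal policy. \citet{BB20} proposed to describe such notice by a Meyer-$\sigma$-field $\Lambda$ in the sense of \citet{Len80}. It lies between the predictable $\sigma$-field $\Pre$ of a controller without a sensor and the optional $\sigma$-field $\Opt$ of a controller with a perfect one. One of their aims was to measure what a better sensor is worth, and their study of irreversible investment ends with a Monte Carlo computation of this quantity. Jump signals have since been used in portfolio choice and in games (e.g.\ \citealp{BK22}, \citealp{BS25}, \citealp{ADK26}). In particular, \citet{BK22} let each jump be reported with a fixed probability and compute, for Gaussian jumps, how the value depends on it. These computations concern one specified model at a time.

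We ask how much a sensor can be worth if only its reliability is known. The problem is to
\begin{equation}\label{eq:problem}
\text{Maximize}\qquad V(C):=\E\left[\int_{[0,\infty)}P_t\,\md C_t-\int_{[0,\infty)}\rho(C_t)\,\md R_t\right]
\end{equation}
over bounded, increasing, c\`adl\`ag, $\Lambda$-measurable controls with $C_{0-}=0$. We write $\Val(\Lambda)$ for the supremum. The risk $\rho$ is convex, the risk clock is $\md R_t=r\e^{-rt}\md t$, and
\[
P_t=\e^{-rt}g(X_{t-})
\]
for a L\'evy process $X$ with $\E[X_1^+]<\infty$ and a concave increasing $g$. This covers linear rewards and, for $g(x)=-\e^{-x}$, purchases at a geometric L\'evy price. The left limit means that a warned controller still trades at the old price, as she does in \citet{BK22} and in the opening example of \citet{BB20}. In the case study of the latter paper, warnings are useful for a different reason, namely atoms of the risk clock; we return to this in Remark~\ref{rem:clock}.

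Suppose that the sensor reports each jump with conditional probability at most $q$. Its messages and false alarms may be arbitrary. Our main result, Theorems~\ref{thm:upper} and~\ref{thm:lower}, is
\begin{equation}\label{eq:main}
\sup\frac{\Val(\Lambda)}{\Val(\Pre)}=1+q\log_2\log\frac1q+O(q),\qquad q\downarrow0,
\end{equation}
where the supremum runs over all such sensors and all the above models with $0<\Val(\Pre)<\infty$. One L\'evy process is extremal, up to $O(q)$, for all small $q$ at once.

In a one-shot decision, a signal that arrives with probability $q$ has a value proportional to $q$. In the setting of \citet{RS84}, the first bit of information even has marginal value zero. By~\eqref{eq:main}, the marginal value of a jump sensor can be infinite, although proportionality fails by no more than an iterated logarithm. The L\'evy structure of the reward is essential for this. With quadratic risk and general rewards driven by the same noise, the largest relative gain is of order $\sqrt q$ (Theorem~\ref{thm:general}).

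The closest earlier results that we know are prophet inequalities, which compare optimal stopping with complete foresight (e.g.\ \citealp{HK92}, and \citealp{Kla89}, \citealp{CK97} for partial sums). We know of no earlier bound in terms of the reliability of a jump sensor. Our treatment of the problem \emph{without} sensor is classical. We decompose it into stopping problems as in \citet{BaK97}, and we solve these by writing the reward as an expected function of a supremum (\citealp{DLT72}, \citealp{Mor02}, \citealp{BEK04}, \citealp{Sur07}, \citealp{CST13}). The problem \emph{with} sensor is never solved. Instead, we bound the time that any stopping rule spends near the classical threshold in terms of the loss that the rule incurs by waiting. This rests on a last passage argument in the spirit of the identities of \citet{Vig02}.

Section~\ref{sec:sensor} gives a toy example and defines reliability. Section~\ref{sec:upper} proves the upper bound in~\eqref{eq:main}, and Section~\ref{sec:lower} constructs the extremal process. Section~\ref{sec:general} treats general rewards. Appendix~\ref{app} states the facts from fluctuation theory that we use.

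\section{Meyer-$\sigma$-fields of limited reliability}\label{sec:sensor}

Let us begin with a toy example. One unit can be sold at price $t$ at time $t$, until a crash at a standard exponential time makes it worthless. Without a sensor, the seller earns $\max_t t\e^{-t}=1/\e$. With a perfect sensor she sells at the moment of the crash and earns $1$. If the crash is reported with probability $q<1$, she sells upon a warning or at time $1/(1-q)$, whichever comes first. She then earns
\[
q+(1-q)\e^{-1/(1-q)}=\e^{-1}\big(1+(\e-2)q+O(q^2)\big).
\]
We will see that the factor $\e$ at $q=1$ is already the worst case, while the linear growth at $q=0$ is not.

Fix a probability space $(\Omega,\mathbb F,\PP)$ with a filtration $\F$ satisfying the usual conditions. Let $X$ be a real $\F$-L\'evy process with $X_{0-}=X_0=x\in\R$ and L\'evy measure $\Pi$. The Meyer-$\sigma$-fields that we consider are the $\sigma$-fields $\Lambda$ on $\Omega\times[0,\infty)$ which are generated by c\`adl\`ag processes and satisfy $\Pre\subset\Lambda\subset\Opt$; see \citet{BB18} for a survey. A random time $T$ is a \emph{$\Lambda$-stopping time}, written $T\in\St^\Lambda$, if $[\![T,\infty[\![\,\in\Lambda$. For $B\in\Lambda$, the restriction of such a $T$ to $\{T\in B\}$ is again in $\St^\Lambda$. As a benchmark we also use complete foresight, $\Lambda^\infty:=\mathbb F\otimes\mathcal B([0,\infty))$, for which every random time is a stopping time.

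Throughout, monotonicity is meant in the weak sense, $\log$ is the natural logarithm, and discounted quantities are zero at time $\infty$.

\begin{Def}\label{def:q}
A Meyer-$\sigma$-field $\Pre\subset\Lambda\subset\Opt$ has \emph{reliability at most} $q\in[0,1]$ if there is an optional set $A$ of alarms with the following properties.
\begin{itemize}
\item[(i)] For each $T\in\St^\Lambda$, we have $T\in A$ almost surely on $\{T<\infty,\ \Delta X_T\neq0\}$.
\item[(ii)] For each $\Pre\otimes\mathcal B(\R)$-measurable $f\geq0$,
\[
\E\Bigg[\sum_{s\in A,\ \Delta X_s\neq0}f(s,\Delta X_s)\Bigg]\leq q\,\E\left[\int_0^\infty\!\!\int f(s,y)\,\Pi(\md y)\,\md s\right].
\]
\end{itemize}
\end{Def}

Every $\Lambda$ between $\Pre$ and $\Opt$ has reliability at most $1$.

\begin{Ex}\label{ex:sensor}
Let $\Lambda=\Pre\vee\sigma(Z^1,Z^2,\dots)$ for adapted c\`adl\`ag signals $Z^i$, and let $A$ be the set of their jump times. Then (i) holds automatically. Indeed, $Z^i=Z^i_-$ outside $A$, so every set in $\Lambda$ agrees outside $A$ with a predictable set. For the graph of $T\in\St^\Lambda$, this predictable set has countable sections. By the compensation formula it contains no jump of $X$.

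Condition (ii) holds, for instance, if a fresh coin with success probability $q$ decides at each jump whether a signal is sent. The signal may reveal the jump exactly or with noise, and further signals may occur when $X$ does not jump.
\end{Ex}

Note that $q$ bounds the probability of detection for jumps of \emph{every} size. A threshold sensor as in \citet{BB20}, which reports all large jumps, has $q=1$. Proposition~\ref{pro:e} will show that a small average detection rate does not improve the worst case at all.

\section{A universal bound on the value of a sensor}\label{sec:upper}

We study~\eqref{eq:problem} under the following conditions.

\begin{Ass}\label{ass}
\begin{itemize}
\item[(i)] $\E[X_1^+]<\infty$, $r>0$ and $\md R_t=r\e^{-rt}\md t$.
\item[(ii)] $P_t=\e^{-rt}g(X_{t-})$ for a concave increasing $g:\R\to\R$.
\item[(iii)] $\rho(c)=\int_0^c\rho'(a)\,\md a$ for an increasing $\rho':[0,\infty)\to\R$.
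\end{itemize}
\end{Ass}

Then $\E[\sup_tP_t^+]<\infty$, and $\Val(\Lambda)\in[0,\infty]$ is well defined. We also consider the stopping problems
\[
w_\Lambda(k):=\sup_{T\in\St^\Lambda}\E\big[\e^{-rT}(g(X_{T-})-k)^+\big],\qquad k\in\R.
\]
They include the perpetual American put in an exponential L\'evy model.

\begin{Thm}[Universal upper bound]\label{thm:upper}
There is an absolute constant $K$ with the following property. If Assumption~\ref{ass} holds and $\Lambda$ has reliability at most $q\in(0,1/\e]$, then
\[
\Val(\Lambda)\leq\Big(1+q\log_2\log\frac1q+Kq\Big)\Val(\Pre).
\]
The same inequality holds between $w_\Lambda(k)$ and $w_\Pre(k)$ for every $k$.
\end{Thm}

For $q$ bounded away from zero we use the following elementary benchmark. For linear $g$ its upper bound comes down to the classical comparison of new-worse-than-used laws with the exponential law \citep{BP75}, and we claim no novelty for the constant.

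\begin{Pro}\label{pro:e}
Under Assumption~\ref{ass}, $w_{\Lambda^\infty}\leq\e\,w_\Pre$ and $\Val(\Lambda^\infty)\leq\e\,\Val(\Pre)$. Ratios $\Val(\Lambda)/\Val(\Pre)$ arbitrarily close to $\e$ occur for compound Poisson processes with threshold sensors that report an arbitrarily small fraction of all jumps.
\end{Pro}

Let $\nu(\md u):=\Pi(-\md u)$, $u>0$, be the intensity of the downward jumps, and put
\[
\sigma^2(y):=\int(u\wedge y)^2\,\nu(\md u),\qquad y>0.
\]

\begin{Rem}
Here is a heuristic for the iterated logarithm. In suitable units, investing at distance $d$ below the classical threshold loses at least about $d^2/2$. A warning of a downward jump of size $u$ is therefore worth at most about $(u-d^2/2)^+$, and it matters only for $d$ up to order $\sqrt u$. At that distance, the jumps smaller than $\sqrt u$ act like a Brownian motion. They limit the occupation density to about $2d/\sigma^2(\sqrt u)$. Integration over $d$ gives the relative gain
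\[
q\int\frac{u^2}{\sigma^2(\sqrt u)}\,\nu(\md u).
\]
Each range $(a^2,a]$ of jump sizes contributes at most $1$ to this integral. Jumps smaller than $q$ yield at most $q$ in total, because each unit is bought only once. Finally, about $\log_2\log(1/q)$ such ranges are needed to cover $(q,1/2]$.
\end{Rem}

We now prove Theorem~\ref{thm:upper} and Proposition~\ref{pro:e}.

\subsection{Reduction to optimal stopping}

\begin{Lem}\label{lem:levels}
For every $\Lambda$, including $\Lambda^\infty$, we have $\Val(\Lambda)=\int_0^\infty w_\Lambda(\rho'(c))\,\md c$.
\end{Lem}

\begin{proof}
For a control $C$ and $c>0$, let $T_c:=\inf\{t\mid C_t\geq c\}$. Then $[\![T_c,\infty[\![\,=\{C\geq c\}\in\Lambda$. Fubini's theorem gives
\begin{equation}\label{eq:levels}
V(C)=\int_0^\infty\E\big[\e^{-rT_c}\big(g(X_{T_c-})-\rho'(c)\big)\big]\,\md c,
\end{equation}
which proves ``$\leq$''.

Conversely, for $1\leq i\leq n^2$ choose $T^i\in\St^\Lambda$ which is $n^{-2}$-optimal for $w_\Lambda(\rho'(i/n))$. Restrict it to the event where its payoff is positive, and put $C_t:=\frac1n\sum_i\one_{\{T^i\leq t\}}$. As $\rho'$ is increasing, $\rho(C_t)\leq\frac1n\sum_i\rho'(i/n)\one_{\{T^i\leq t\}}$. Hence $V(C)\geq\frac1n\sum_iw_\Lambda(\rho'(i/n))-\frac1n$. Now let $n\to\infty$.
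\end{proof}

It therefore suffices to compare stopping values. Fix $k$, put $\varphi:=g-k$, and write $w_\Lambda$ for $w_\Lambda(k)$. If $\varphi\leq0$, if $\varphi$ is constant, or if $X$ is decreasing, all values equal $\varphi(x)^+$. We exclude these cases. We may also assume that $\varphi\in C^1$. Indeed, the functions $\varphi_n(z):=n\int_0^{1/n}\varphi(z+t)\,\md t$ are concave, increasing and $C^1$, and $\varphi_n^+\to\varphi^+$ uniformly.

On an extension of the probability space, let $\zeta$ be exponential with rate $r$ and independent of $\mathbb F$. Define
\[
S_t:=\sup_{t\leq s<\zeta}X_s,\qquad M:=S_0-x,\qquad U(t):=\PP(M\leq t),
\]
with $\sup\emptyset=-\infty$. The process $S$ is decreasing. For every $\F$-stopping time $T$, given $\F_T$ and $\{T<\zeta\}$, the variable $S_T-X_T$ has the law of $M$.

By (A1) of Appendix~\ref{app}, $M$ is distributed as an integrable subordinator $H$ at an independent standard exponential time. Let $b$ and $\Pi_H$ be the drift and the L\'evy measure of $H$. As in \citet{CS20}, we apply its generator to the reward:
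\[
\mathcal A\varphi(z):=b\varphi'(z)+\int\big(\varphi(z+t)-\varphi(z)\big)\,\Pi_H(\md t),\qquad Q:=\varphi-\mathcal A\varphi.
\]
The function $\mathcal A\varphi$ is nonnegative, continuous and decreasing. So $Q$ is continuous, $Q\leq\varphi$, and $Q-\varphi$ is increasing. Dynkin's formula for $H$ gives
\begin{equation}\label{eq:rep}
\varphi(z)=\E[Q(z+M)],\qquad z\in\R.
\end{equation}
Thus $Q$ takes both signs and has a largest zero $z^*$. Since $M\neq0$, \eqref{eq:rep} yields $\varphi(z^*)>0$. Then $\mathcal A\varphi(z^*)=\varphi(z^*)>0$, and so $\varphi'(z^*)>0$.

\begin{Lem}\label{lem:classical}
Let $v(z):=\E[Q^+(z+M)]$. Then $v$ is increasing, $v\geq\varphi^+$, $v=\varphi$ on $[z^*,\infty)$, and $w_\Pre=v(x)$. For every $\F$-stopping time $T$,
\begin{equation}\label{eq:loss}
D:=v(x)-\E[\e^{-rT}v(X_T)]=\E[Q^+(S_0)-Q^+(S_T)]\geq0.
\end{equation}
\end{Lem}

\begin{proof}
The first three claims follow from~\eqref{eq:rep} and the monotonicity of $Q$. The strong Markov property gives~\eqref{eq:loss}. As $X$ does not jump at predictable times, $w_\Pre\leq v(x)$. For $T=\inf\{t\mid X_t>z^*\}$ we have $D=0$ and $v(X_T)=\varphi(X_T)$. Fatou's lemma along the predictable times $T+1/n$ now gives $w_\Pre\geq v(x)$.
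\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:e}]
The function $t\mapsto\E[\varphi(z+H_t)]$ is concave, since its derivative is $\E[\mathcal A\varphi(z+H_t)]$. By Jensen's inequality,
\[
\E[\varphi(z+M)]\leq\E[\varphi(z+H_1)]\leq\E[v(z+H_1)]=\e\int_1^\infty\e^{-t}\E[Q^+(z+H_t)]\,\md t\leq\e\,v(z).
\]
Apply this at $z=X_T$ for $T=\inf\{t\mid\varphi(X_t)>0\}$. With~\eqref{eq:loss} we obtain
\[
w_{\Lambda^\infty}\leq\E[\varphi(S_0)^+]\leq\e\,\E[\e^{-rT}v(X_T)]\leq\e\,w_\Pre .
\]

For sharpness, take $g(z)=z$, $\rho(c)=c^2/2$ and $X=N'/j-nN$, where $N'$ and $N$ are independent Poisson processes with rates $j$ and $1$. The sensor $\Lambda=\Pre\vee\sigma(N)$ reports the large jumps, which are a fraction $1/(j+1)$ of all jumps. Let $T$ be the first of them. Lemma~\ref{lem:levels} gives
\[
\Val(\Lambda)\geq\tfrac12\E[\e^{-rT}X_{T-}^2]\geq(1+r)^{-3}.
\]
For linear $g$ we have $Q(z)=z-k-\E M$, so $\Val(\Pre)=\frac12\E[((M-\E M)^+)^2]$. As $n\to\infty$ and then $j\to\infty$, $M$ tends to $T\wedge\zeta$ in $L^2$. Hence $\Val(\Pre)\to\e^{-1}(1+r)^{-2}$. Finally let $r\downarrow0$.
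\end{proof}

\subsection{The gain from a single warning}

An increasing affine change of the state variable and a rescaling of $\varphi$ affect neither the reliability of $\Lambda$ nor the ratio of values. For the rest of Section~\ref{sec:upper} we therefore assume
\[
z^*=0,\qquad\varphi(0)=\varphi'(0)=1.
\]
Then $\varphi(z)\leq1+z$ on $\R$, and $\varphi(t)-1\leq Q(t)$ for $t\geq0$. Applying~\eqref{eq:loss} to the first passage above $z$ from the starting point $z-t$ gives
\begin{equation}\label{eq:harnack}
v(z-t)\geq(1-U(t))\,v(z),\qquad z\in\R,\ t\geq0.
\end{equation}
We will measure jumps by the modulus of continuity
\[
m(t):=\sup_{z\in\R}\big(v(z)-v(z-t)\big),\qquad t\geq0,
\]
which is increasing and subadditive.

\begin{Lem}\label{lem:modulus}
We have $v(z)\geq\e^z$ for $z\leq0$. For $t>0$,
\[
m(t)\leq t,\qquad Q(t)\geq m(t),\qquad U(t)\geq\frac{m(t)}{1+m(t)}.
\]
\end{Lem}

\begin{proof}
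Start $X$ at $z$ and let $T$ be its first passage above $t$. We split $\E[Q^+(S_0)-Q^+(S_0-t)]$ according to whether $S_0>t$. That event contributes $\E[\e^{-rT}(\varphi(X_T)-\varphi(X_T-t))]$. By concavity,
\begin{equation}\label{eq:incr}
v(z)-v(z-t)\leq Q(t)\,\PP(0<z+M\leq t)+(\varphi(t)-1)\,\PP(z+M>t).
\end{equation}
This proves $m(t)\leq Q(t)$.

Next, sum~\eqref{eq:incr} along a partition of $[z',z]$ into intervals of length $t$. The first terms involve disjoint events, so their total is at most $Q(t)$, which vanishes as $t\downarrow0$. As $\varphi(t)-1\leq t$, we get
\[
v(z)-v(z')\leq\int_{z'}^z\PP(a+M>0)\,\md a.
\]
Hence $v$ is $1$-Lipschitz. For $a\leq0$, \eqref{eq:harnack} gives $\PP(a+M>0)\leq v(a)$. So $v'\leq v$ almost everywhere on $(-\infty,0]$, and $v(z)\geq\e^z$ there.

Finally, $v$ is concave on $[0,\infty)$, so the supremum defining $m(t)$ may be restricted to $z\leq t$. For such $z$, \eqref{eq:harnack} gives $v(z)-v(z-t)\leq U(t)v(t)\leq U(t)(1+m(t))$.
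\end{proof}

By~\eqref{eq:harnack} and the monotonicity of $v$, we have $v(x)\geq\PP(S_0>a)v(a)$ for all $a$. Thus
\begin{equation}\label{eq:reach}
\PP(S_0>a)\leq\e^{a^-}v(x),\qquad a\in\R.
\end{equation}
Let $t_0:=\max\{t\in[0,1]\mid m(t)\geq t/2\}$. It is positive because $\varphi'(0)=1$. Subadditivity yields
\begin{equation}\label{eq:t0}
m(t)\geq t/4,\qquad 0\leq t\leq t_0.
\end{equation}
At state $z$, the gain from a warning of a downward jump of size $u$ is
\[
\gamma(z,u):=\big(\varphi(z)-v(z-u)\big)^+.
\]

\begin{Lem}\label{lem:gain}
Let $h(d):=\e^{-d}-1+d$. For $z\in\R$ and $u>0$:
\begin{itemize}
\item[(i)] $\gamma(z,u)\leq m(u)\leq u$.
\item[(ii)] $\gamma(z,u)\leq(u-h(z^-))^+$.
\item[(iii)] If $\gamma(z,u)>0$, then $z>-1$ and $z\geq-(t_0\vee2m(u))$.
\end{itemize}
\end{Lem}

\begin{proof}
Claim (i) follows from $\varphi\leq v$, and it gives (ii) for $z\geq0$. For $z<0$,
\[
\varphi(z)-v(z-u)\leq1+z-\e^{z-u}=u-h(u-z)\leq u-h(-z).
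\]
For (iii), note that $\varphi\leq0$ on $(-\infty,-1]$. If $z=-d$ with $t_0<d<1$, then $\varphi(z)\leq1-d$ and $v(z-u)\geq1-m(d)-m(u)\geq1-d/2-m(u)$. Hence $\gamma(z,u)\leq(m(u)-d/2)^+$.
\end{proof}

\subsection{The time spent near the threshold}

If $\nu=0$, then $\varphi(X_{T-})^+\leq v(X_T)$ for all $T$, and the sensor is worthless. So let $\nu\neq0$. Fix an $\F$-stopping time $T$, let $D$ be its loss from~\eqref{eq:loss}, and define its occupation measure on $(-1,\infty)$ by
\[
G(B):=\E\left[\int_0^T\e^{-rs}\one_{\{X_s\in B,\ X_s>-1\}}\,\md s\right].
\]

\begin{Lem}\label{lem:last}
For every $a\in\R$,
\begin{equation}\label{eq:last}
\iint\one_{\{z>a\}}U(a-z+u)\,\nu(\md u)\,G(\md z)\leq p(a):=\PP\big(S_T\leq a,\ S_0>a\vee(-1)\big).
\end{equation}
Moreover, with $\chi(z,u):=\E[(Q^+(z)-Q^+(z-u+M))^+]$,
\begin{equation}\label{eq:cost}
\iint\chi(z,u)\,\nu(\md u)\,G(\md z)\leq D.
\end{equation}
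\end{Lem}

\begin{proof}
Count the times $s\leq T$ with $s<\zeta$, $X_{s-}>a\vee(-1)$ and $S_s\leq a$. Each of them is a downward jump time after which $X$ stays at or below $a$ until $\zeta$. So there is at most one. If there is one, the event defining $p(a)$ occurs.

Now condition at each member of a sequence of stopping times that exhausts the downward jumps. The expected count equals
\[
\E\Bigg[\sum_{s\leq T,\ \Delta X_s<0}\e^{-rs}\one_{\{X_{s-}>a\vee(-1)\}}U(a-X_s)\Bigg].
\]
By the compensation formula, this is the left side of~\eqref{eq:last}. Integrating~\eqref{eq:last} against the measure $\md Q^+(a)$, which lives on $[0,\infty)$, gives~\eqref{eq:cost}.
\end{proof}

Fix $\kappa\in(0,1/8)$ and let $\beta:=\max\{z\mid Q(z)\leq\kappa\}$. This is positive, and it is finite because $\E[Q(M)]=1$. Above $\beta$, the gain from a jump is controlled by the loss from that same jump.

\begin{Lem}\label{lem:above}
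If $z>\beta$ and $\gamma(z,u)>2\kappa$, then $\chi(z,u)\geq\kappa\,\gamma(z,u)/12$.
\end{Lem}

\begin{proof}
Put $z':=(z-u)^+$ and write $\gamma:=\gamma(z,u)=\gamma_1+\gamma_2$, where
\[
\gamma_1:=\varphi(z)-\varphi(z'),\qquad\gamma_2:=v(z')-v(z-u).
\]
Suppose first that $\gamma_2\geq\gamma/2$. Then $z<u$, and $\gamma_2\leq U(u-z)$ by~\eqref{eq:harnack}. Hence $\chi(z,u)\geq Q(z)U(u-z)\geq\kappa\gamma/2$.

Otherwise $\gamma_1\geq\gamma/2>\kappa$. Since $Q-\varphi$ is increasing and $\varphi$ is concave,
\[
\chi(z,u)\geq\E\big[(\varphi(z)-\varphi(z'+M))^+\big]\geq\E\big[(\gamma_1-(\varphi(M)-1))^+\big]\geq\frac\gamma4\,\PP\Big(\varphi(M)\leq1+\frac\kappa2\Big).
\]
If $\varphi$ never reaches $1+\kappa/2$, the last probability is $1$. If $\varphi(t)=1+\kappa/2$, it is at least $U(t)$. In that case~\eqref{eq:harnack} with $z=t$ gives $U(t)\geq\kappa/(2+\kappa)\geq\kappa/3$.
\end{proof}

Below $\beta$ we use the following estimate. Its factor $2$ produces the sharp constant in Theorem~\ref{thm:upper}.

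\begin{Lem}\label{lem:occ}
Let $y>0$ satisfy $m(y)\geq2\kappa$, and let $F:\R\to[0,\infty)$ be increasing. Then
\[
\int_{(-1,\beta]}F\,\md G\leq\frac2{\sigma^2(y)}\int_{-\infty}^yF(a+y)\left(\e^{a^-\wedge1}(2y-a)\,v(x)+\frac{8yD}{(m(y)\wedge1)^2}\right)\md a.
\]
\end{Lem}

\begin{proof}
We have $Q(y)\geq m(y)\geq2\kappa$, so $y>\beta$. Multiply~\eqref{eq:last} by $F(a+y)$ and integrate over $a<\beta$. On the left, keep only $z\leq\beta$ and $z-(u\wedge y)<a<z$. This gives
\begin{equation}\label{eq:I}
I\int_{(-1,\beta]}F\,\md G\leq\int_{-\infty}^\beta F(a+y)\,p(a)\,\md a,\qquad I:=\int\!\!\int_0^{u\wedge y}U(t)\,\md t\,\nu(\md u).
\end{equation}
By (A2), $U(t)\geq tU(\ell)/(\ell+y)$ for $0<t\leq y$ and every $\ell>0$. Therefore
\begin{equation}\label{eq:Ilow}
I\geq\frac{U(\ell)\,\sigma^2(y)}{2(\ell+y)},\qquad\ell>0.
\end{equation}

Let $a<\beta$. On $\{S_0>y,\ S_T\leq a\}$ we have $Q^+(S_0)-Q^+(S_T)\geq Q(y)-\kappa\geq Q(y)/2$. By~\eqref{eq:loss}, this event has probability at most $2D/Q(y)$. The probability of $\{a\vee(-1)<S_0\leq y\}$ is bounded by (A2) and~\eqref{eq:reach}. Together,
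\[
p(a)\leq\e^{a^-\wedge1}v(x)\,U(y-a)+\frac{2D}{Q(y)}.
\]
Insert this in~\eqref{eq:I} and divide by $I$. Use~\eqref{eq:Ilow} with $\ell=y-a$ for the first term and with $\ell=y$ for the second. The claim follows because $U(y)Q(y)\geq(m(y)\wedge1)^2/2$ by Lemma~\ref{lem:modulus}.
\end{proof}

\subsection{Summation over the jump sizes}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Proposition~\ref{pro:e}, it suffices to treat $q$ below an absolute constant. Put $\kappa:=\kappa_0q$, where $\kappa_0\geq24$ will be chosen at the end and $q$ is so small that $\kappa<1/8$. In this proof, $K$ denotes absolute constants that do not depend on $\kappa_0$.

Let $T\in\St^\Lambda$. We have
\[
\varphi(X_{T-})^+\leq v(X_T)+\big(\varphi(X_{T-})-v(X_T)\big)^+.
\]
The last term vanishes unless $X_{T-}>-1$ and $\Delta X_T<0$. In that case it equals $\gamma(X_{T-},-\Delta X_T)$, and $T$ is almost surely an alarm. Gains of size at most $8\kappa$ contribute at most $8\kappa\,\PP(S_0>-1)\leq8\e\kappa\,v(x)$. We bound the larger gains by their sum over all alarms up to $T$. Definition~\ref{def:q} gives
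\begin{equation}\label{eq:start}
\E[\e^{-rT}\varphi(X_{T-})^+]\leq(1+8\e\kappa)\,v(x)-D+q\iint_{\{\gamma>8\kappa\}}\gamma(z,u)\,\nu(\md u)\,G(\md z).
\end{equation}
Let $u_1:=t_0^2\wedge\e^{-20}$. We split the double integral into three parts.

\smallskip
\emph{Part 1: $z>\beta$.} By Lemma~\ref{lem:above} and~\eqref{eq:cost}, this part is at most $12D/\kappa\leq D/(2q)$.

\smallskip
\emph{Part 2: $z\leq\beta$ and $u>u_1$.} For $\eta\in\{1,\frac12,\frac14,\dots\}$, let
\[
B_\eta:=\{u>u_1\mid m(u)>8\kappa,\ \eta\leq m(u)\wedge1<2\eta\}.
\]
These sets cover all relevant $u$. If $B_\eta\neq\emptyset$, then $\eta>4\kappa$, and $\eta>u_1/8$ by~\eqref{eq:t0}. For such $\eta$ put
\[
u_\eta:=\min\{u\mid m(u)=\eta\}\geq\eta,\qquad y:=u_\eta\vee t_0.
\]
Then $m(y)\geq\eta>2\kappa$, and
\[
m(y)\wedge1\geq\frac{\eta\vee t_0}2,\qquad\frac y{u_\eta}\leq\frac{\eta\vee t_0}\eta,\qquad\nu(B_\eta)\leq\frac{\sigma^2(y)}{u_\eta^2}.
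\]
For $u\in B_\eta$ and $z\leq\beta$ we have $\gamma(z,u)\leq F(z):=2\eta\one_{\{z\geq-4y\}}$. If $\eta<1$, this follows from Lemma~\ref{lem:gain}~(i) and~(iii). If $\eta=1$, use $\varphi(\beta)\leq1+\kappa\leq2$ and the fact that $\gamma$ vanishes for $z\leq-1$. By Lemma~\ref{lem:occ}, the contribution of $B_\eta$ is at most
\[
K\nu(B_\eta)\frac{\eta y^2}{\sigma^2(y)}\left(v(x)+\frac D{(\eta\vee t_0)^2}\right)\leq K\left(\eta+\frac{t_0^2}\eta\right)v(x)+\frac{KD}\eta.
\]
Sum over the dyadic $\eta>4\kappa\vee(u_1/8)$. Since $t_0^2/u_1\leq\e^{20}$, Part~2 is at most $Kv(x)+KD/\kappa$.

\smallskip
\emph{Part 3: $z\leq\beta$ and $u\leq u_1$.} Only $u>8\kappa$ contributes. Let $y\in[u,\sqrt u]$. Then $y\leq t_0$, so $m(y)\geq y/4\geq2\kappa$. For $0\leq d\leq2\sqrt u$ we have $h(d)\geq(1-\sqrt u)d^2/2$, and in particular $h(2\sqrt u)\geq u$. Apply Lemma~\ref{lem:occ} to $F(z)=(u-h(z^-))^+$ and substitute $d=-a-y$. This yields
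\[
\int_{(-1,\beta]}\gamma(z,u)\,G(\md z)\leq\frac2{\sigma^2(y)}\int_{-2y}^{2\sqrt u}(u-h(d^+))^+\left(\e^{3\sqrt u}(d+3y)\,v(x)+\frac{128D}y\right)\md d.
\]
On this range, the integral of $(u-h(d^+))^+$ is at most $4u^{3/2}$. The integral of $d\,(u-h(d^+))^+$ is at most $u^2/(2(1-\sqrt u))$. As $\sqrt u\leq y/\sqrt u$, we obtain
\begin{equation}\label{eq:sharp}
\int_{(-1,\beta]}\gamma(z,u)\,G(\md z)\leq\frac{u^2}{\sigma^2(y)}\left(\Big(1+\frac{Ky}{\sqrt u}\Big)v(x)+\frac{KD}{y\sqrt u}\right).
\end{equation}

For $8\kappa<u\leq\sqrt q$, take $y=\sqrt u\geq\sqrt q$. Since $\int_{(0,\sqrt q]}u^2\,\nu(\md u)\leq\sigma^2(\sqrt q)$, these $u$ contribute at most $Kv(x)+KD/\kappa$.

For $u>\sqrt q$, take $y=y(u):=\sqrt u/\log(1/u)$, which increases in $u$. Let $L_j:=2^j+4j$. Then $L_3=20$, and $L_{j+1}/2+\log L_{j+1}\leq L_j$ for $j\geq3$. So $y(u)\geq\e^{-L_j}$ on the interval $J_j:=(\e^{-L_{j+1}},\e^{-L_j}]$, and hence
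\[
\int_{J_j}\frac{u^2}{\sigma^2(y(u))}\,\nu(\md u)\leq1.
\]
By~\eqref{eq:sharp}, the set $J_j\cap(\sqrt q,u_1]$ contributes at most
\[
(1+K2^{-j})\,v(x)+KDq^{-1/2}\log(1/q).
\]
It is empty unless $2^j\leq\log(1/q)$. Altogether, Part~3 is at most
\[
\Big(\log_2\log\frac1q+K\Big)v(x)+KD\Big(\frac1\kappa+\frac{\log^2(1/q)}{\sqrt q}\Big).
\]

\smallskip
\emph{Conclusion.} The right side of~\eqref{eq:start} is at most
\[
\Big(1+q\log_2\log\frac1q+(K+8\e\kappa_0)q\Big)v(x)-D\Big(\frac12-\frac K{\kappa_0}-K\sqrt q\log^2\frac1q\Big).
\]
Choose $\kappa_0:=24\vee4K$. Then the last bracket is nonnegative for all $q$ below an absolute constant. Since $D\geq0$ and $v(x)=w_\Pre$, this proves the bound for $w_\Lambda$. Lemma~\ref{lem:levels} transfers it to $\Val(\Lambda)$.
\end{proof}

In the usual parametric models, the proof gives a bound that is linear in $q$.

\begin{Cor}\label{cor:linear}
Let Assumption~\ref{ass} hold with $\nu\neq0$, and suppose that $\int_{(0,1]}u^2/\sigma^2(\sqrt u)\,\nu(\md u)<\infty$. Then for each $k$ there is a constant $K'$, depending on the model, such that $w_\Lambda(k)\leq(1+K'q)\,w_\Pre(k)$ whenever $\Lambda$ has reliability at most $q\in(0,1]$.
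\end{Cor}

\begin{proof}
As $\sigma^2(y)\leq\sigma^2(ay)\leq a^2\sigma^2(y)$ for $a\geq1$, the hypothesis is unaffected by our normalization. In Part~3, use~\eqref{eq:sharp} with $y=\sqrt u$ throughout. The coefficient of $v(x)$ is then bounded uniformly in $q$. The coefficient of $D$ is at most $K/\kappa$, because $\int_{(a,2a]}u/\sigma^2(\sqrt u)\,\nu(\md u)\leq1/a$ for $a\leq1/4$. The rest of the proof is unchanged.
\end{proof}

The hypothesis holds if $\int(u\wedge1)\,\nu(\md u)<\infty$, since $\sigma^2(\sqrt u)\geq u\sigma^2(1)$ for $u\leq1$. It also holds if $\nu$ has a density comparable to $u^{-1-\alpha}$ near zero for some $0<\alpha<2$.

\begin{Rem}[Risk clocks with atoms]\label{rem:clock}
Let $X$ be compound Poisson, and let $N$, with intensity $\lambda$, count its jumps. Up to a constant factor, the risk clock in the case study of \citet{BB20} is $\md R_t=(r/\lambda)\e^{-rt}\md N_t$. For this clock,
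\[
\E[\md R([T,\infty))\mid\F_T]=\e^{-rT}\big(1+(r/\lambda)\Delta N_T\big).
\]
So~\eqref{eq:levels} acquires the extra term $-(r/\lambda)\int_0^\infty\rho'(c)\,\E[\e^{-rT_c}\Delta N_{T_c}]\,\md c$. This term vanishes for predictable controls. By Definition~\ref{def:q}, it is at most $q\,|\inf\rho|$ for $\Lambda$-measurable ones. The bound on $\Val(\Lambda)$ in Theorem~\ref{thm:upper} thus remains valid after adding $q\,|\inf\rho|$ to its right side. If risk increases with inventory, it holds unchanged.
\end{Rem}

\section{An extremal L\'evy process}\label{sec:lower}

To attain the bound, every range $(a^2,a]$ of jump sizes has to contribute almost $1$. So the jumps of size $u$ must be the dominant source of fluctuation at distance $\sqrt u$ from the threshold. For $k\geq0$, put
\[
n_k:=2^{k+4}-6k-12,\qquad\delta_k:=2^{-n_k},\qquad s_k:=2^{-k^2},\qquad\lambda_k:=s_k/\delta_k^2,
\]
and note that $n_k=2n_{k-1}+6k$. Let $N^k$, $k\geq1$, be independent Poisson processes with intensities $\lambda_k$. Define
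\begin{equation}\label{eq:extremal}
X_t:=\mu t-\sum_{k\geq1}\delta_k(N^k_t-\lambda_kt),\qquad\mu:=1-\sum_{k\geq1}\lambda_kh(\delta_k).
\end{equation}
The series converges in $L^2$, and $\mu\in[\frac12,1]$ because $\lambda_kh(\delta_k)\leq s_k/2$. Our choice of $\mu$ makes $\e^{X_t-t}$ a martingale.

Report each jump independently with probability $q$, and let $\bar N^k$ count the reported jumps of $N^k$. Let $\F$ be the augmented filtration of all these processes. By Example~\ref{ex:sensor}, $\Lambda_q:=\Pre\vee\sigma(\bar N^k,\ k\geq1)$ has reliability at most $q$.

\begin{Thm}[Sharpness]\label{thm:lower}
Let $X$ be given by~\eqref{eq:extremal}, and let $r=1$, $g(z)=z$ and $\rho(c)=c^2/2$. Then $\Val(\Pre)=1/\e$ and
\[
\frac{\Val(\Lambda_q)}{\Val(\Pre)}=1+q\log_2\log\frac1q+O(q),\qquad q\downarrow0.
\]
In particular, $(\Val(\Lambda_q)-\Val(\Pre))/q\to\infty$.
\end{Thm}

We first estimate the scale function $W$ of $X$; see (A3).

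\begin{Lem}\label{lem:W}
For $k\geq1$,
\[
W(d)\geq\frac{2d}{s_k(1+2^{2-k})}\quad\text{if }0<d\leq\sqrt{2\delta_k},\qquad
W(d)\leq\frac{2(d+\delta_k)}{s_k}\quad\text{if }0<d\leq\frac14.
\]
\end{Lem}

\begin{proof}
Put $f(t):=\sum_{j\geq1}\lambda_j(\delta_j-t)^+$, an integrable function on $(0,\infty)$. The Laplace exponent of $X$ is $\psi(\theta)=\mu\theta+\theta^2\int_0^\infty\e^{-\theta t}f(t)\,\md t$. Comparing Laplace transforms and using continuity, we find
\begin{equation}\label{eq:renewal}
\int_0^d\big(\mu-t+f(t)\big)W(d-t)\,\md t=d,\qquad d>0.
\end{equation}
For the upper bound, apply~\eqref{eq:renewal} at $d+\delta_k\leq\mu$. The integrand is then nonnegative. Keeping only the $k$th term of $f$ gives $W(d)s_k/2\leq d+\delta_k$.

For the lower bound, \eqref{eq:renewal} and the monotonicity of $W$ give
\[
\frac d{W(d)}\leq d+\int_0^df(t)\,\md t\leq\frac12\sum_{j\geq k}s_j+d\Bigg(1+\sum_{1\leq j<k}\frac{s_j}{\delta_j}\Bigg).
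\]
Here $\sum_{j>k}s_j\leq4^{-k}s_k$. The numbers $s_j/\delta_j$ start from $s_0/\delta_0=16$ and at least double at each step. So the last bracket is at most $2s_{k-1}/\delta_{k-1}$. Finally, $\sqrt{2\delta_k}\cdot2s_{k-1}/\delta_{k-1}=\sqrt2\,2^{-k}s_k$. Thus $d/W(d)\leq\frac12s_k(1+2^{2-k})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound we use Lemma~\ref{lem:levels}. The stopping problem at level $c>0$ has payoff $X_{T-}^+$ if we start $X$ at $z=-c$. By (A3), $M$ is standard exponential. Lemma~\ref{lem:classical} therefore gives the threshold $1$ and $v(z)=\e^{z-1}$ for $z\leq1$. In particular $\Val(\Pre)=1/\e$, and the gain from a warning is
\[
\gamma(1-d,u)=\big(u-h(d+u)\big)^+,\qquad d\geq0.
\]

Let $q$ be so small that $n:=\lfloor\log_2\log(1/q)\rfloor-5\geq1$. Then $\delta_n\geq\sqrt q$. Let $\tau$ be the hitting time of $1$. It is predictable, since it is announced by the hitting times of $1-1/j$, capped at $j$. Let $\vartheta$ be the first time $t$ at which some $\bar N^k$ with $k\leq n$ jumps and $\gamma(X_{t-},\delta_k)>0$. Its graph is the intersection of $[\![0,\vartheta]\!]$ with a set in $\Lambda_q$. Hence $T:=\vartheta\wedge\tau$ is a $\Lambda_q$-stopping time. Define
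\[
\Gamma(z):=\sum_{k=1}^n\lambda_k\,\E_z\left[\int_0^\tau\e^{-s}\gamma(X_s,\delta_k)\,\md s\right],\qquad z\leq1.
\]
The martingale $\e^{X_t-1-t}$ is bounded by $\e^{-t}$ up to $\tau$. Optional stopping, the compensation formula and the strong Markov property give
\begin{align}
\E_z[\e^{-T}X_{T-}^+]&=v(z)+\E_z\big[\e^{-\vartheta}\gamma(X_{\vartheta-},-\Delta X_\vartheta);\ \vartheta<\tau\big]\notag\\
&=v(z)+q\,\Gamma(z)-q\,\E_z\big[\e^{-\vartheta}\Gamma(X_\vartheta);\ \vartheta<\tau\big].\label{eq:rule}
\end{align}

Let $z\leq0$. By (A3), the discounted occupation density before $\tau$ at $1-d\in(0,1)$ is $v(z)W(d)$. Since $h(t)\leq t^2/2$, we have for $\delta=\delta_k$
\[
\int_0^{\sqrt{2\delta}}d\,\big(\delta-h(d+\delta)\big)^+\md d\geq\int_0^{\sqrt{2\delta}}(t-\delta)\Big(\delta-\frac{t^2}2\Big)\md t\geq\frac{\delta^2}2\big(1-2\sqrt\delta\big).
\]
With the lower bound in Lemma~\ref{lem:W} and $\lambda_k\delta_k^2=s_k$, this yields
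\[
\Gamma(z)\geq v(z)\sum_{k=1}^n\frac{1-2\sqrt{\delta_k}}{1+2^{2-k}}\geq(n-5)\,v(z).
\]

It remains to bound the last term of~\eqref{eq:rule}. From any starting point $z\leq1$, the occupation density at $1-d$ is at most $v(z)W(d)$. Also, $\gamma(1-d,\delta_k)=0$ for $d\geq2\sqrt{\delta_k}$. By the upper bound in Lemma~\ref{lem:W},
\[
\lambda_k\,\E_z\left[\int_0^\tau\e^{-s}\one_{\{\gamma(X_s,\delta_k)>0\}}\,\md s\right]\leq\frac{8\,v(z)}{\delta_k}.
\]
As $\gamma(\cdot,\delta_k)\leq\delta_k$, it follows that $\Gamma\leq8n$. It also follows, by compensation, that
\[
\E_z[\e^{-\vartheta};\ \vartheta<\tau]\leq8q\,v(z)\sum_{k=1}^n\frac1{\delta_k}\leq16\sqrt q\,v(z).
\]
So for $z\leq0$ the value in~\eqref{eq:rule} is at least $v(z)\big(1+q(n-5)-128nq^{3/2}\big)$. Integration over $z=-c$ completes the proof.
\end{proof}

\section{General rewards with quadratic risk}\label{sec:general}

We keep the noise $X$ and the clock $\md R_t=r\e^{-rt}\md t$, but now let the reward depend on the noise in any adapted way. Let $\mathcal G$ be the augmented natural filtration of $X$.

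\begin{Thm}\label{thm:general}
Let $\rho(c)=c^2/2$ and $P=Y_-$, where $Y$ is c\`adl\`ag and $\mathcal G$-adapted, $Y_{0-}=Y_0$ and $\E[\sup_t|Y_t|]<\infty$.
\begin{itemize}
\item[(i)] If $\Lambda$ has reliability at most $q\in[0,1]$, then $\Val(\Lambda)\leq(1+\sqrt q)^2\,\Val(\Pre)$.
\item[(ii)] For $0<q\leq1/16$, the supremum of $\Val(\Lambda)/\Val(\Pre)$ over all such models and sensors is at least $1+\sqrt q/128$.
\end{itemize}
\end{Thm}

\begin{proof}
\emph{(i)} Assume $\Val(\Pre)<\infty$. We work in the Hilbert space of $\mathcal G$-progressive processes with norm $\|C\|^2=\E[\int C^2\,\md R]$. Consider the cone of finite sums $C=\sum_ia_i\one_{[\![T_i,\infty[\![}$ with $a_i\geq0$ and $\mathcal G$-stopping times $T_i$. Delaying $C$ by $1/n$ makes it predictable and does not increase its norm. Letting $n\to\infty$ and optimizing over multiples of $C$ gives
\[
\E\left[\int Y\,\md C\right]\leq\sqrt{2\Val(\Pre)}\,\|C\|.
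\]
By the sandwich form of the Hahn--Banach theorem, there is a $\xi$ with $\|\xi\|^2\leq2\Val(\Pre)$ such that $\E[\int Y\,\md C]\leq\E[\int\xi C\,\md R]$ on the cone. Testing with single steps shows that
\[
Y_t\leq Z_t:=\E\left[\int_t^\infty\xi\,\md R\,\Big|\,\mathcal G_t\right]=B_t-\int_0^t\xi\,\md R .
\]
Here $B$ is a square-integrable $\mathcal G$-martingale. It is also an $\F$-martingale, because $X$ is an $\F$-L\'evy process.

Next we derive a Hardy-type inequality for $B$. Up to a local martingale,
\[
\md(\e^{rt}Z_t^2)=\big((\e^{rt}Z_t-\xi_t)^2-\xi_t^2\big)\,\md R_t+\e^{rt}\,\md[B]_t.
\]
At bounded stopping times $\tau$, Jensen's inequality gives $\E[\e^{r\tau}Z_\tau^2]\leq\E[\int_\tau^\infty\xi^2\,\md R]$. By localization, $\E[\int_{(0,\infty)}\e^{rt}\,\md[B]_t]\leq\|\xi\|^2$.

The martingale representation theorem \citep[Theorem~III.4.34]{JS03} gives $\Delta B_t=f(t,\Delta X_t)\one_{\{\Delta X_t\neq0\}}$ for a predictable field $f$. So Definition~\ref{def:q}~(ii) yields
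\[
\E\Big[\sum_{t\in A}\e^{rt}(\Delta B_t)^2\Big]\leq q\|\xi\|^2.
\]
Now let $C$ be a $\Lambda$-measurable control, and define $\|C\|$ by the same formula. The jumps of $C$ occur at the $\Lambda$-stopping times $T_c$ with rational $c$, so its common jumps with $B$ lie in $A$. Moreover,
\[
\E\Big[\sum_t\e^{-rt}(\Delta C_t)^2\Big]\leq\E\Big[\int\e^{-rt}\,\md(C^2)_t\Big]=\|C\|^2.
\]
By the Cauchy--Schwarz inequality,
\[
\E\left[\int P\,\md C\right]\leq\E\left[\int Z_-\,\md C\right]=\E\Big[\int\xi C\,\md R-\sum_{t\in A}\Delta B_t\Delta C_t\Big]\leq(1+\sqrt q)\,\|\xi\|\,\|C\|.
\]
Hence $V(C)\leq\frac12(1+\sqrt q)^2\|\xi\|^2$.

\smallskip
\emph{(ii)} Fix $\varepsilon>0$. Let $X=-N$ for a Poisson process $N$ with intensity $\lambda=1/(16q\varepsilon)$, and report each jump independently with probability $q$. Let $Z$ be the martingale $1-\sqrt q\,(N_t-\lambda t)$, stopped at its first passage $\tau$ below $1/2$. Put $Y:=Z\one_{[0,\varepsilon)}$. Then $Z\geq1/4$ and $\E[(Z_\varepsilon-1)^2]\leq1/16$, so $\PP(\tau\leq\varepsilon)\leq1/4$.

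A predictable control has expected reward $\E[Z_\varepsilon C_\varepsilon]$ and risk at least $\frac12\e^{-r\varepsilon}\E[C_\varepsilon^2]$. Thus $0<\Val(\Pre)\leq\frac12\e^{r\varepsilon}\E[Z_\varepsilon^2]$.

The first alarm $\vartheta$ satisfies
\[
\PP(\vartheta\leq\tau\wedge\varepsilon)=q\lambda\,\E[\vartheta\wedge\tau\wedge\varepsilon]\geq\tfrac1{16}\big(1-\tfrac1{16}-\tfrac14\big)\geq\tfrac1{32}.
\]
On this event, invest $1/4$ at $\vartheta$. In all cases, raise the inventory to $Z_{\varepsilon-}$ at time $\varepsilon$. The expected reward is at least $\E[Z_\varepsilon^2]+\sqrt q/128$, and the risk is at most $\frac12\E[Z_\varepsilon^2]\leq1$. So the ratio of values is at least $\e^{-r\varepsilon}(1+\sqrt q/128)$. Let $\varepsilon\downarrow0$.
\end{proof}

\appendix
\section{Facts from fluctuation theory}\label{app}

Let $M=\sup_{t<\zeta}(X_t-X_0)$ for an independent exponential time $\zeta$ with rate $r$, and let $U$ be the distribution function of $M$.

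\paragraph{(A1) The supremum as a killed subordinator.} There is a subordinator $H$ with $H_0=0$ such that $\PP(M\in\cdot)=\int_0^\infty\e^{-t}\PP(H_t\in\cdot)\,\md t$. If $\E[X_1^+]<\infty$, then $\E[H_1]=\E[M]<\infty$.

The first statement is the Wiener--Hopf formula $\E[\e^{-\theta M}]=\varkappa(r,0)/\varkappa(r,\theta)$, where $\varkappa$ is the Laplace exponent of the ascending ladder process; see \citet[Chapter~VI]{Ber96} or \citet[Chapter~6]{Kyp14}. One takes $H$ with Laplace exponent $\varkappa(r,\theta)/\varkappa(r,0)-1$. If $X$ is compound Poisson, then $M$ is a geometric sum of i.i.d.\ strict ladder heights, and $H$ is compound Poisson as well. Integrability follows from the L\'evy--It\^o decomposition and Doob's inequality.

\paragraph{(A2) Subadditivity.} For $a\in\R$ and $\ell,t>0$,
\[
\PP(a<M\leq a+\ell)\leq\PP(M>a)\,U(\ell),\qquad U(\ell)\leq(1+\ell/t)\,U(t).
\]
The first inequality is clear for $a<0$. For $a\geq0$ it follows from the strong Markov property at the first passage of $X-X_0$ above $a$. The second follows by covering $[0,\ell]$ with $\lceil\ell/t\rceil$ intervals of length $t$.

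\paragraph{(A3) Processes without upward jumps.} Suppose that $X$ has no upward jumps and is not monotone. Let $\psi(\theta)=\log\E[\e^{\theta(X_1-X_0)}]$, and assume $r=\psi(1)=1$. Then $M$ is standard exponential. There is a function $W$, zero on $(-\infty,0)$ and positive, continuous and increasing on $(0,\infty)$, such that
\[
\int_0^\infty\e^{-\theta d}\,W(d)\,\md d=\frac1{\psi(\theta)-1},\qquad\theta>1.
\]
For the hitting time $\tau$ of $1$, every $z\leq1$ and every Borel $F\geq0$,
\[
\E_z\left[\int_0^\tau\e^{-s}F(X_s)\,\md s\right]=\int_{-\infty}^1F(y)\big(\e^{z-1}W(1-y)-W(z-y)\big)\,\md y.
\]
See \citet[Theorem~2.7]{KKR12} and \citet[Chapter~8]{Kyp14}.

\end{document}
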